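# Sharp Error Bounds for Discretized Approximations of Average Cost POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the discretized lower approximations of Yu and Bertsekas approach the optimal average cost of a POMDP. Their theorem gives convergence, with no rate, when the optimal average cost is constant and the differential cost is continuous. We drop continuity and use only the span $H$ of the differential cost. The error of any scheme is then at most $2\sqrt{(H+1)\kappa}$, where $\kappa$ is the error with which the scheme interpolates the Shannon entropy. For $d$ states we construct a grid of $n$ points, independent of the model, whose error is of order $\sqrt H\,n^{-1/(d-1)}$ for $H\ge1$. For large $n$ we show that no model-independent scheme improves on this by more than an absolute constant. The usual regular grid attains only half of this exponent, even when the differential cost is continuous. We also compute a finite-state controller with $n$ nodes that is optimal up to an error of the same order.

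## 1 INTRODUCTION

We study the long-run average cost of a partially observable Markov decision process (POMDP) with finitely many states, observations and controls. There are $d\ge2$ states, and the per stage costs $g_u(s)$ lie in $[0,1]$. The problem is equivalent to an MDP on the simplex $X$ of beliefs. It can be made finite by replacing each belief with a random grid point of the same mean. This rounding gives the controller side information, so the optimal average cost $\tilde J$ of the rounded problem is a lower bound on the true one. Our subject is the size of the gap.

For discounted cost, such approximations go back to (Lovejoy, 1991) and (Zhou and Hansen, 2001). A second scheme was added by (Yu and Bertsekas, 2004), who carried both over to average cost. Their main result, Theorem 3 there, assumes that the optimality equation has a solution with constant average cost $\lambda^*$ and continuous differential cost $h^*$. It states that $\tilde J\to\lambda^*$ as the mesh $\epsilon$ tends to zero. The proof rests on uniform continuity. It yields an error of order $\epsilon$ if $h^*$ is Lipschitz, and no rate in general.

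Later work on belief grids also relies on extra structure. Near optimality of quantized models was shown by (Demirci, Kara, and Yüksel, 2024) under a contraction condition on the filter, which makes $h^*$ Lipschitz. Explicit guarantees were given by (Asadi, Chatterjee, and Lurie, 2026) when the state is revealed with positive probability at each stage; their average cost need not be constant. By contrast, the existence results of (Platzman, 1980), (Hsu, Chuang, and Arapostathis, 2006) and (Hsu, 2026) proceed by bounding the span of the differential cost. To our knowledge, no bound on $\lambda^*-\tilde J$ in terms of the span alone has been given.

We assume a bounded solution with constant $\lambda^*$ and span at most $H$, and prove the following.

- Both approximations satisfy $\lambda^*-\tilde J\le2\sqrt{(H+1)\kappa}$, where $\kappa$ depends only on the scheme. The error is thus $O(\sqrt\epsilon)$ for every scheme, and at most $25\sqrt{H+1}\,n^{-1/(d-1)}$ for a new grid of $n$ points (Theorem 1).
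- A finite-state controller whose nodes are the grid points is within $6\sqrt{(H+1)\kappa}$ of optimal (Theorem 2). The existence of near optimal finite-state controllers is due to (Yu and Bertsekas, 2008). What we add is the size bound and the algorithm.
- For regular grids, $\sqrt\epsilon$ is the right order up to logarithms, even with $h^*$ continuous (Theorem 3).
- For large $n$ the new grid is minimax optimal, up to a constant independent of $n$, $H$ and $d$ (Theorem 4).

Our method is to replace $h^*$ by a logarithmic transform of the discounted cost. The transform nearly satisfies the optimality inequality, and its curvature is bounded by that of the entropy. It combines two classical ideas. One is that side information raises a logarithmic growth rate by at most the mutual information (Kelly, 1956; Barron and Cover, 1988). The other is that uniform bounds on expected sums control the corresponding products (Khas'minskii, 1959). Relative entropy was used earlier to measure belief approximations in discounted planning by (McAllester and Singh, 1999).

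Section 2 develops the transform and the new grid. Section 3 proves the error bounds for average cost, and Section 4 shows that they are sharp.

## 2 DISCOUNTED CASE

Let $p(\tilde s,z|s,u)$ be the probability of next state $\tilde s$ and observation $z$. Let $\phi_u(x,z)$ be the updated belief, defined arbitrarily when $p(z|x,u)=0$. With $'$ denoting transpose, put

$$(T_uJ)(x)=x'g_u+\mathrm E_{z|x,u}\{J(\phi_u(x,z))\},\qquad TJ=\min_uT_uJ .$$

These mappings are undiscounted. The optimal $\alpha$-discounted cost is the bounded solution of $J^*_\alpha=T(\alpha J^*_\alpha)$. We write

$$m_\alpha=\min_{x\in X}J^*_\alpha(x),\qquad \lambda_\alpha=(1-\alpha)m_\alpha\in[0,1],$$

and $\mathrm{Ent}(x)=-\sum_sx(s)\ln x(s)$. This section makes no assumption on the POMDP.

### 2.1 TWO LOGARITHMIC INEQUALITIES

Fix $\alpha\in(0,1)$ and $\theta\in(0,1/2]$ with $\theta<1-\alpha$, and let $\beta=\alpha/(1-\theta)<1$.

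A policy, possibly randomized and history dependent, has a cost vector $f$, where $f(s)$ is its $\alpha$-discounted cost from the hidden initial state $s$. Let $\mathcal A$ be the set of these vectors. It is convex, because a policy can be drawn at random at the start. Each $f\in\mathcal A$ satisfies $m_\alpha\le f(s)\le1/(1-\alpha)$. Define

$$\psi_f(s)=1-\theta\,(f(s)-m_\alpha),\qquad \Phi(x,f)=-\frac1\theta\sum_sx(s)\ln\psi_f(s).$$

Since $0<1-\theta/(1-\alpha)\le\psi_f\le1$, the function $\Phi$ is bounded, and

$$\Phi(x,f)\ge x'f-m_\alpha\ge0. \tag{1}$$

**Proposition 1** *(a) Let $u$ be a control and let $f_z\in\mathcal A$ for each $z$. Let $f\in\mathcal A$ be the cost vector of applying $u$ and, on observing $z$, following the policy of $f_z$. Then for all $x\in X$,*

$$\Phi(x,f)\le x'g_u-\lambda_\alpha+\theta+\beta\,\mathrm E_{z|x,u}\{\Phi(\phi_u(x,z),f_z)\}. \tag{2}$$

*(b) Let $x=\sum_i\gamma_ix_i$ and $f=\sum_i\gamma_if_i$ be convex combinations, with $x_i\in X$ and $f_i\in\mathcal A$. Then*

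$$\Phi(x,f)\le\sum_i\gamma_i\Phi(x_i,f_i)+\frac1\theta\Big[\mathrm{Ent}(x)-\sum_i\gamma_i\mathrm{Ent}(x_i)\Big]. \tag{3}$$

**Proof:** (a) Fix $s$, and put

$$\ell=g_u(s)-\lambda_\alpha\in[-1,1],\qquad y=\sum_{\tilde s,z}p(\tilde s,z|s,u)\,\psi_{f_z}(\tilde s)\in(0,1].$$

From $f(s)=g_u(s)+\alpha\sum_{\tilde s,z}p(\tilde s,z|s,u)f_z(\tilde s)$ we get $\psi_f(s)=1-\theta\ell-\alpha(1-y)$. Since $\alpha\le\beta(1-\theta\ell)$,

$$\psi_f(s)\ge(1-\theta\ell)\big(1-\beta(1-y)\big)\ge(1-\theta\ell)\,y^\beta .$$

We take logarithms, use $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, and apply Jensen's inequality to $\ln y$. This gives

$$-\frac1\theta\ln\psi_f(s)\le\ell+\theta-\frac\beta\theta\sum_{\tilde s,z}p(\tilde s,z|s,u)\ln\psi_{f_z}(\tilde s).$$

Averaging over $s\sim x$ proves (2), because $\sum_sx(s)p(\tilde s,z|s,u)=p(z|x,u)\,\phi_u(x,z)(\tilde s)$.

(b) We have $\psi_f=\sum_i\gamma_i\psi_{f_i}$, and

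$$\theta\,\Phi(x,f)-\mathrm{Ent}(x)=\sum_sx(s)\ln\frac{x(s)}{\psi_f(s)} .$$

The right-hand side is jointly convex in $(x,\psi_f)$ by the log-sum inequality. This is (3). $\square$

### 2.2 DISCRETIZATION SCHEMES

#### 2.2.1 The Entropy Gap

A *scheme* consists of a finite grid $G=\{x_i\}\subset X$ and weights $\gamma_i(x)\ge0$ with $\sum_i\gamma_i(x)=1$ and $\sum_i\gamma_i(x)x_i=x$ for all $x\in X$. Its *mesh* $\epsilon$ is the supremum of $\|x-x_i\|_\infty$ over pairs with $\gamma_i(x)>0$. To *round* $x$ is to replace it by $x_i$ with probability $\gamma_i(x)$.

Write $(IJ)(x)=\sum_i\gamma_i(x)J(x_i)$. The two mappings in the theorem of Yu and Bertsekas are

$$\widetilde T_{D_1}J=T(IJ),\qquad \widetilde T_{D_2}J=\min_uI(T_uJ).$$

Each defines a *modified MDP*. The first rounds after every belief update. The second rounds between the choice of control and the update. We write $\widetilde T$ for either mapping.

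**Definition 1 (Entropy Gap)** *The entropy gap of a scheme is*

$$\kappa=\sup_{x\in X}\Big[\mathrm{Ent}(x)-\sum_i\gamma_i(x)\mathrm{Ent}(x_i)\Big].$$

This is the largest mutual information between the hidden state and the outcome of one rounding. It is positive, since $G$ is finite and the entropy is strictly concave. The bracket equals $\sum_s\sum_i\gamma_i(x)x_i(s)\ln(x_i(s)/x(s))$, where $s$ ranges over the support of $x$. The term for $s$ is at most $x(s)\ln(1+\epsilon/x(s))\le\epsilon$. Hence

$$\kappa\le d\,\epsilon. \tag{4}$$

**Proposition 2** *For $\alpha,\theta$ as in Section 2.1, the bounded function $w(x)=\inf_{f\in\mathcal A}\Phi(x,f)$ satisfies, for every scheme,*

$$\widetilde Tw\ge w+\lambda_\alpha-\theta-\kappa/\theta .$$

**Proof:** Take the infimum over the $f_z$ in (2). As $w\ge0$ and $\beta\le1$, we obtain $T_uw\ge w+\lambda_\alpha-\theta$ for each $u$. Taking the infimum over the $f_i$ in (3) gives $Iw\ge w-\kappa/\theta$. Both $I$ and $T_u$ are monotone and commute with the addition of constants, so the two inequalities can be composed in either order. $\square$

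#### 2.2.2 An Arcsine Grid

The entropy curves most near the boundary of $X$, so a good grid should be finer there. We use the arcsine spacing, which is uniform for the Fisher information and is familiar from universal coding (see e.g., (Rissanen, 1996)).

**Proposition 3** *For each integer $M\ge1$ there is a scheme with at most $(4M+4)^{d-1}$ points and $\kappa\le\pi^4/(24M^2)$. Consequently, for $n\ge25^{d-1}$ there is a scheme with at most $n$ points and $2\sqrt\kappa\le25\,n^{-1/(d-1)}$.*

**Proof:** Split the states recursively into two parts whose sizes differ by at most one. This gives a binary tree with $d-1$ internal nodes. A node $v$ with $d_v$ leaves below it has height $k_v=\lceil\log_2d_v\rceil$. Nodes of height $k\ge1$ have disjoint leaf sets, each of size greater than $2^{k-1}$. So there are at most $(d-1)2^{1-k}$ of them.

For $x\in X$, let $x(v)$ be the mass below $v$, and let $p_v$ be the conditional probability of its left part (zero if $x(v)=0$). Round each $p_v$, independently and without bias, to one of its two neighbors in

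$$\Big\{\sin^2\frac{\pi j}{2Mk_v}:\ j=0,\dots,Mk_v\Big\}.$$

The rounded values $\hat p_v$ define a random belief $\hat x$. The mass of any node or leaf is a product with one factor for each ancestor, so $\mathrm E\hat x=x$. We take $\gamma(x)$ to be the law of $\hat x$. Using $k\le2^{k-1}$ and $\sum_{k\ge1}(k-1)2^{1-k}=2$, the number of grid points is at most

$$\prod_v(Mk_v+1)\le(M+1)^{d-1}\prod_vk_v\le(4M+4)^{d-1}.$$

Let $\mathrm{Ent}_2$ be the binary entropy. Suppose $p\in(0,1)$ is rounded to $\hat p\in\{a,b\}$, where $a=\sin^2A\le p\le b=\sin^2B$ and $A,B\in[0,\pi/2]$. We bound relative entropy by the $\chi^2$ divergence and then use the Cauchy–Schwarz inequality:

$$\begin{aligned}\mathrm{Ent}_2(p)-\mathrm E\,\mathrm{Ent}_2(\hat p)&\le\frac{(p-a)(b-p)}{p(1-p)}=1-\frac{(1-a)(1-b)}{1-p}-\frac{ab}p\\&\le1-\Big(\sqrt{(1-a)(1-b)}+\sqrt{ab}\Big)^2=\sin^2(B-A).\end{aligned}$$

By the chain rule, $\mathrm{Ent}(\hat x)=\sum_v\hat x(v)\mathrm{Ent}_2(\hat p_v)$, and $\hat x(v)$ is independent of $\hat p_v$. Therefore

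$$\mathrm{Ent}(x)-\mathrm E\,\mathrm{Ent}(\hat x)\le\sum_vx(v)\frac{\pi^2}{4M^2k_v^2}\le\frac{\pi^2}{4M^2}\sum_{k\ge1}\frac1{k^2}=\frac{\pi^4}{24M^2}.$$

For the last claim, take $M=\lfloor n^{1/(d-1)}/4\rfloor-1\ge0.17\,n^{1/(d-1)}$. $\square$

This rule uses up to $2^{d-1}$ grid points for one belief. One may instead maximize $\sum_i\gamma_i\mathrm{Ent}(x_i)$ subject to $\gamma\ge0$ and $\sum_i\gamma_ix_i=x$. A basic optimal solution uses at most $d$ points and does not increase $\kappa$.

## 3 ERROR BOUNDS FOR AVERAGE COST CRITERION

**Assumption 1** *There are a constant $\lambda^*$ and a function $h^*$ on $X$ such that*

$$\lambda^*+h^*=Th^*,\qquad \sup h^*-\inf h^*\le H<\infty .$$

The optimal average cost then equals $\lambda^*$ at every belief. This is the hypothesis of Theorem 3 in (Yu and Bertsekas, 2004), with continuity removed. It implies the standard estimate

$$\frac{\lambda^*}{1-\alpha}-H\le J^*_\alpha(x)\le\frac{\lambda^*}{1-\alpha}+H,\qquad\forall x\in X,\ \alpha\in(0,1). \tag{5}$$

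To see this, let $J=h^*+\lambda^*/(1-\alpha)$. If we normalize $\sup h^*=0$, then $T(\alpha J)\ge J$, so $J^*_\alpha\ge J$. If we normalize $\inf h^*=0$, both inequalities are reversed.

After one stage a modified MDP lives on a finite set, so its optimal average cost is $\tilde J=\lim_N\frac1N\widetilde T^N0$. We use the lower approximation property (Yu and Bertsekas, 2004, Props. 2 and 3): the optimal discounted and average costs of a modified MDP are at most those of the POMDP.

### 3.1 ANALYSIS OF THE LOWER APPROXIMATION

**Theorem 1** *Under Assumption 1, for every scheme and for both $\widetilde T_{D_1}$ and $\widetilde T_{D_2}$,*

$$0\le\lambda^*-\tilde J(x)\le2\sqrt{(H+1)\,\kappa},\qquad\forall x\in X.$$

*In particular, the error is at most $2\sqrt{(H+1)d\epsilon}$ for any scheme of mesh $\epsilon$. For each $n\ge d$ there is a scheme with at most $n$ points, depending only on $n$ and $d$, whose error is at most $25\sqrt{H+1}\,n^{-1/(d-1)}$.*

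**Proof:** Let $\theta=\sqrt{\kappa/(H+1)}$. If $\theta>1/2$, the bound exceeds one and there is nothing to prove. Otherwise take $\alpha<1-\theta$. Iterating Prop. 2 gives

$$\widetilde T^Nw\ge w+N(\lambda_\alpha-\theta-\kappa/\theta).$$

We divide by $N$ and let $N\to\infty$. Since $w$ is bounded, it follows with (5) that

$$\tilde J(x)\ge\lambda_\alpha-\theta-\kappa/\theta\ge\lambda^*-(1-\alpha)H-\theta-\kappa/\theta .$$

Letting $\alpha\uparrow1-\theta$ proves the first claim. The others follow from (4) and Prop. 3. When $n<25^{d-1}$ the last bound exceeds one, and the vertices of $X$ serve as the grid. $\square$

### 3.2 ALGORITHM FOR A MATCHING UPPER BOUND

We now run the modified MDP inside a controller. The controller's own coin tosses carry no information about the state, so its internal belief can drift away from the true one. Occasional restarts limit the damage. Fix $\theta\in(0,1/2]$, and let $\beta=1-\theta$ and $\alpha=\beta^2$. These values satisfy the conditions of Section 2.1.

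**The algorithm constructing the controller**

1. Solve the $\beta$-discounted modified MDP of $\widetilde T_{D_1}$ on $G$. Let $u_i$ be an optimal control at $x_i$.
2. Consider the controller that, at node $i$, applies $u_i$, observes $z$, and moves to node $j$ with probability $\gamma_j(\phi_{u_i}(x_i,z))$. Compute its $\alpha$-discounted cost vector $f_i$ from each node $i$ by solving a linear system.
3. By linear programming, find a distribution $\nu$ on the nodes that attains
$$\bar\lambda=(1-\alpha)\min_\nu\max_s\sum_i\nu_if_i(s).$$
4. Run the controller of Step 2, but after each stage, with probability $1-\alpha$, redraw the node from $\nu$.

**Theorem 2** *The average cost of this controller is at most $\bar\lambda$, from every initial state and node. Under Assumption 1, with $\theta=\min\{1/2,\sqrt{\kappa/(H+1)}\}$,*

$$\bar\lambda\le\lambda^*+6\sqrt{(H+1)\,\kappa}.$$

**Proof:** Let $(s_t,i_t)$ be the state and node at time $t$. Separating the cases with and without a restart, we have

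$$g_{u_i}(s)+\mathrm E\{f_{i_{t+1}}(s_{t+1})\mid s_t=s,\ i_t=i\}\le f_i(s)+\bar\lambda .$$

Summing over time proves the first claim.

Since $\bar\lambda\le1$, for the second claim we may assume $\theta=\sqrt{\kappa/(H+1)}$. Put $W_i=\Phi(x_i,f_i)+\kappa/\theta$ and $f^y=\sum_j\gamma_j(y)f_j$. By (3),

$$\Phi(y,f^y)\le\sum_j\gamma_j(y)W_j,\qquad\forall y\in X. \tag{6}$$

After observation $z$ at node $i$, the controller of Step 2 continues with the cost vector $f^y$, where $y=\phi_{u_i}(x_i,z)$. So (2) and (6) give, with $c=\theta+\kappa/\theta-\lambda_\alpha$,

$$W_i\le x_i'g_{u_i}+c+\beta\,\mathrm E_{z|x_i,u_i}\Big\{\sum_j\gamma_j(\phi_{u_i}(x_i,z))W_j\Big\}.$$

Iterating, $W_i$ exceeds the optimal cost of Step 1 by at most $c/(1-\beta)=c/\theta$. That optimal cost is at most $J^*_\beta(x_i)$, so (5) gives $W_i\le H+(\lambda^*+c)/\theta$. By (1) and (6),

$$y'f^y\le B:=m_\alpha+H+(\lambda^*+c)/\theta,\qquad\forall y\in X .$$

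The minimax theorem for the matrix $(f_i(s))$ now shows that $\bar\lambda\le(1-\alpha)B$. Using $1-\alpha=(1+\beta)\theta$ and (5),

$$\begin{aligned}(1-\alpha)B&=\lambda^*+\beta(\lambda^*-\lambda_\alpha)+(1-\alpha)H+(1+\beta)(\theta+\kappa/\theta)\\&\le\lambda^*+(4H+2)\theta+2\kappa/\theta .\end{aligned}$$

Substituting $\theta$ completes the proof. $\square$

By Prop. 3, for $\delta\in(0,1]$ we obtain a $\delta$-optimal controller with at most $\lceil(75\sqrt{H+1}/\delta)^{d-1}\rceil$ nodes, whatever the numbers of controls and observations. The inequalities $\tilde J\le\lambda^*\le\bar\lambda$ hold for every $\theta$. If $H$ is unknown, one can therefore try $\theta=1/2,1/4,\dots$ and keep the best result.

## 4 ANALYSIS OF SHARPNESS

### 4.1 REGULAR GRIDS

Call a scheme *$M$-regular* if its grid is $\{x\in X:Mx\in\mathbb Z^d\}$ and its mesh is at most $1/M$. The Freudenthal triangulation used by (Lovejoy, 1991) is an example. Theorem 1 bounds the error of such schemes by $O(M^{-1/2})$. The following construction sets two geometric decays against each other, a device known from probabilistic automata (Gimbert and Oualhadj, 2010).

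**Theorem 3** *There are a constant $c>0$ and a POMDP with six states, four controls and one observation, satisfying Assumption 1 with $h^*$ continuous, with the following property. For all large $M$, every $M$-regular scheme and both mappings,*

$$\lambda^*-\tilde J(x)\ge\frac c{\sqrt M\,\ln^2M},\qquad\forall x\in X.$$

**Proof:** We allow costs outside $[0,1]$, since rescaling them changes only $c$. The states are $o,a,b_1,b_2,b_3$ and a trap. Let $x^0$ put mass $1/2$ on each of $a$ and $b_1$. The controls are as follows.

- *Wait.* State $a$ stays with probability $1/2$. State $b_j$ stays with probability $1/4$ and, if $j<3$, moves to $b_{j+1}$ with probability $1/4$. Otherwise these states move to $o$. State $o$ and the trap stay.
- *Load.* The trap stays, and any other state is redrawn from $x^0$.
- *Cash.* This acts as Load, except that each $b_j$ moves to the trap.
- *Repair.* Every state is redrawn from $x^0$.

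The first three controls cost $1$ in the trap, Cash costs $-1$ in state $a$, and their remaining costs are zero. Call negative cost *profit*. Let $\Gamma(x)$ be the supremum of the expected total profit from $x$ over finite control sequences without Repair, including the empty one. Repair costs $\Gamma(x^0)$ in every state.

We first show that $0\le\Gamma\le4$. Only Cash can be profitable, and the stages up to and including the first Load or Cash earn at most $1$. Consider a later Cash, with trap mass $\tau$, preceded by $k$ Waits since the last Load or Cash. The mass of $a$ and the total mass of the $b_j$ are

$$x(a)=\tfrac12(1-\tau)2^{-k},\qquad x(b)=\tfrac12(1-\tau)\,c_k4^{-k},\qquad c_k=1+k+\tbinom k2\le2^k .$$

The profit is $x(a)-\tau$. If it is positive, the new trap mass satisfies $\hat\tau=\tau+x(b)\le2x(a)\le2^{-k}$, and the profit is at most $x(a)=2^k(\hat\tau-\tau)/c_k$. The trap mass never decreases without Repair. So all profitable Cashes with a given $k$ together earn at most $1/c_k$. Since $\sum_{k\ge0}1/c_k\le3$, the bound follows.

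As a supremum of linear functions, $\Gamma$ is convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous (Rockafellar, 1970, Theorem 10.2). Thus $h^*=-\Gamma$ is continuous. By the definition of $\Gamma$,

$$h^*=\min\Big\{0,\ \min_{u\ne\text{Repair}}T_uh^*\Big\},$$

and $T_{\text{Repair}}h^*=0$. Hence Assumption 1 holds with $\lambda^*=0$.

Now let $M\ge2$, and let $k$ be the least integer with $c_k4^{-k}\le1/M$. Then $1\le k\le\lceil\log_2M\rceil$. Minimality and $c_{k-1}\le k^2$ give $2^{-k}>1/(2k\sqrt M)$. In either modified MDP, apply Repair once and then repeat this cycle: Wait $k+1$ times, then Cash if $x(b)=0$ and Load otherwise.

Rounding preserves means, and therefore preserves zero coordinates. In particular the trap mass remains zero. The belief after the $k$th Wait is rounded to a grid point where $x(b)$ is a multiple of $1/M$ with mean $c_k4^{-k}/2\le1/(2M)$. So the cycle ends with Cash with probability at least $1/2$.

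Each rounding moves $x(a)$ by at most $1/M$, and each Wait halves it. At the end of the cycle we thus always have $x(a)\ge2^{-k-2}-2/M$. Consequently

$$\tilde J(x)\le-\frac1{k+2}\Big(\frac1{16k\sqrt M}-\frac1M\Big),$$

which proves the theorem. $\square$

On this POMDP, a regular grid of $n$ points has error $n^{-1/10+o(1)}$, while the arcsine grid has error $O(n^{-1/5})$.

### 4.2 ARBITRARY GRIDS

Fix one of the two mappings, and define

$$\mathcal E(n,d,H)=\inf_{\text{schemes}}\ \sup_{\text{POMDP}}\ \sup_{x\in X}\big(\lambda^*-\tilde J(x)\big).$$

The infimum is over all schemes with at most $n$ points. The supremum is over POMDP with $d$ states and costs in $[0,1]$ that satisfy Assumption 1 with the given $H$.

**Theorem 4** *For both mappings and all $n\ge d\ge2$ and $H\ge1$,*

$$2^{-21}\min\Big\{\sqrt H\,n^{-1/(d-1)},\ \frac1d\Big\}\le\mathcal E(n,d,H)\le36\,\sqrt H\,n^{-1/(d-1)} .$$

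*The lower bound holds even if $h^*$ is required to be continuous.*

In the POMDP below, a weak sensor keeps pushing the belief off the grid, so that the information from rounding accumulates over about $H$ stages. To handle an arbitrary grid, we count supporting slopes, as in the discrete Alexandrov maximum principle (Kuo and Trudinger, 1990).

**Proof:** The upper bound follows from Theorem 1. For the lower bound, fix a scheme with at most $n$ points, and set

$$\rho=\min\Big\{n^{-1/(d-1)},\frac1{d\sqrt H}\Big\},\quad L=2H,\quad\eta=1-\frac1L,\quad\sigma=2^{-20}\rho,\quad R=2^{-16}\rho\sqrt L .$$

Then $\eta\ge1/2$ and $R\le1/(2d)$. It suffices to produce an error of at least $R/32$.

*Step 1: a belief with few grid points nearby.* Measure volume in the first $d-1$ coordinates. The set $\{x\in X:\min_sx(s)\ge1/(2d)\}$ has volume $2^{1-d}/(d-1)!$. An $\ell_1$ ball of radius $R$ has volume at most $(2R)^{d-1}/(d-1)!$. By averaging, this set contains a belief $\bar x$ with at most

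$$n(4R)^{d-1}\le(4R/\rho)^{d-1}$$

grid points within $\ell_1$ distance $R$. Write $r(x)=\|x-\bar x\|_1$.

*Step 2: the POMDP.* A control is a pair $v,\xi\in\{-1,1\}^d$. It costs $\frac12-\frac14(v(s)-v'\bar x)\in[0,1]$, so the best $v$ at belief $x$ costs $\frac12-\frac14r(x)$. With probability $1/L$, the state is redrawn from $\bar x$ and "reset" is observed. Otherwise the state stays, and a reading $\pm$ is observed with probability $(1\pm\sigma\xi(s))/2$.

Let $(K_\xi J)(x)$ be the expectation of $J$ at the belief after one reading. Like $I$, the operator $K_\xi$ preserves affine functions and does not decrease convex ones. It is the identity when $\xi$ is constant.

Let $V$ be the bounded solution of $V=r+\eta\max_\xi K_\xi V$. The right-hand side is a contraction that preserves continuity, so $V$ is continuous, and $0\le V\le2L$. Substitution shows that Assumption 1 holds with

$$h^*=-V/4,\qquad\lambda^*=\frac12-\frac{V(\bar x)}{4L}.$$

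In every state, the law of a reading has relative entropy at most $\sigma^2$ from a fair coin. By the chain rule, $t$ readings chosen in any adaptive way carry mutual information at most $t\sigma^2$ about the state. By Pinsker's inequality, the expected value of $r$ after $t$ readings from $\bar x$ is at most $\sigma\sqrt{2t}$. Hence

$$V(\bar x)\le\sum_{t\ge0}\eta^t\sigma\sqrt{2t}\le L\sigma\sqrt{2L}\le LR/8. \tag{7}$$

*Step 3: the modified MDP.* Let $U$ be the bounded solution of

$$U=r+\eta\max_\xi K_\xi IU\quad(\text{for }\widetilde T_{D_1}),\qquad U=r+\eta\max_\xi IK_\xi U\quad(\text{for }\widetilde T_{D_2}).$$

In both cases $U\ge Lr$, by convexity of $r$, and $U\ge\eta IU$, by taking $\xi$ constant. The function $-U/4$ solves the optimality equation of the modified MDP. The average cost is $\frac12-(IU)(\bar x)/(4L)$ in the first case and $\frac12-U(\bar x)/(4L)$ in the second. With (7), in both cases

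$$\lambda^*-\tilde J\ge\frac{(IU)(\bar x)}{8L}-\frac R{32}.$$

It remains to prove that $(IU)(\bar x)\ge LR/2$. Suppose the contrary.

*Step 4: a grid point with two distant slopes.* For $q\in[-\frac12,\frac12]^d$, let $x_q$ minimize $U(y)-Lq'(y-\bar x)$ over $y\in G$. Averaging with the weights $\gamma_i(\bar x)$ shows that the minimum is at most $(IU)(\bar x)<LR/2$. Also $Lq'(y-\bar x)\le Lr(y)/2\le U(y)/2$. Therefore

$$Lr(x_q)\le U(x_q)<LR. \tag{8}$$

By Step 1, some grid point $x$ is a minimizer for a set $Q$ of slopes of volume at least $(\rho/(4R))^{d-1}$. By (8), $x(s)\ge\bar x(s)-R/2\ge1/(4d)$ for all $s$.

Fix $q\in Q$, and let $\delta=\rho/(48R)$. Consider the points $\hat q$ of the cube with $\min_{t\in\mathbb R}\|\hat q-q-t\mathbf 1\|_1\le d\delta$, where $\mathbf 1$ is the vector of ones. The minimum is attained when $t$ is a median coordinate of $\hat q-q$. Given the index and value of that coordinate, the others lie in an $\ell_1$ ball of radius $d\delta$. So these points have volume at most

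$$d\,\frac{(2d\delta)^{d-1}}{(d-1)!}\le(4e\delta)^{d-1}<\Big(\frac\rho{4R}\Big)^{d-1},$$

where we used $d\le2^{d-1}$ and $d^d/d!\le e^{d-1}$. Choose $\hat q\in Q$ outside this set, and put $b=\hat q-q-\big(x'(\hat q-q)\big)\mathbf 1$. Then $x'b=0$ and $\|b\|_1>d\delta$, so that

$$\sum_sx(s)|b(s)|\ge\delta/4. \tag{9}$$

*Step 5: the contradiction.* Define the convex function

$$\begin{aligned}\chi(y)&=U(x)+L\max\{q'(y-x),\ \hat q'(y-x)\}\\&=U(x)+\tfrac L2(q+\hat q)'(y-x)+\tfrac L2|b'y| .\end{aligned}$$

Since $q,\hat q\in Q$, we have $U\ge\chi$ on $G$, and hence $IU\ge\chi$ on $X$. Choose $\xi$ with $\xi(s)b(s)=|b(s)|$ for all $s$. Then

$$(K_\xi\chi)(y)=U(x)+\tfrac L2(q+\hat q)'(y-x)+\tfrac L4\sum_\pm\Big|b'y\pm\sigma\sum_sy(s)|b(s)|\Big| .$$

This function is convex, and by (9) its value at $x$ is at least $U(x)+L\sigma\delta/8$.

For the first mapping, $U\ge\eta^2K_\xi IU\ge\eta^2K_\xi\chi$. For the second, $U\ge\eta^2IK_\xi IU\ge\eta^2IK_\xi\chi\ge\eta^2K_\xi\chi$. We evaluate at $x$ and use $L\sigma\rho=2^{12}R^2$ to obtain

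$$(1-\eta^2)\,U(x)\ge\frac{L\sigma\delta}{32}=\frac83R .$$

But $(1-\eta^2)U(x)\le2U(x)/L<2R$ by (8). This contradiction completes the proof. $\square$

## 5 CONCLUSION

We have shown that the discretization error of an average cost POMDP is controlled by two numbers, the span of the differential cost and the entropy gap of the scheme. Continuity of the differential cost is not needed, and assuming it does not improve the worst-case rate. Refining the grid near the boundary of the simplex gives the optimal rate $\sqrt H\,n^{-1/(d-1)}$ for the lower approximation, together with a controller of the same accuracy.

We have not tried to optimize the absolute constants. Theorem 4 concerns schemes chosen before the model is known, so a grid fitted to a particular model may do better. Our analysis does not give convergence when the optimal average cost depends on the initial belief.
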